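\documentclass{amsart}
\usepackage{amsmath,amssymb,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ex}{\mathcal{N}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Differentiability outside a countable set of boundary controls]{Differentiability outside a countable set of boundary controls for a class of nonsmooth semilinear elliptic optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49K20, 49J52, 35B60, 35J61}
\keywords{Nonsmooth semilinear elliptic equation, Boundary control, Unique continuation, Bouligand generalized differential, Optimality condition}

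\begin{abstract}
We study Robin boundary control of the equation $-\Delta y+d(x,y)=u$, where the source $u\in L^2$ is arbitrary but fixed and $d$ is nondecreasing and Lipschitz in $y$. Suppose that $d$ is independent of $x$, or that it is strictly differentiable in $y$ apart from countably many kinks that depend measurably on $x$. We prove that the control-to-state operator is strictly Fr\'echet differentiable at all but countably many points of the whole space of boundary controls. In the first case, $d$ need not even be directionally differentiable. The result is sharp: in the plane, for a piecewise $C^1$ nonlinearity with one kink, every bounded countable set is the set of nondifferentiability for some source. When the derivative of $d$ has one-sided limits, we also determine the entire Bouligand generalized differential at the exceptional controls. Two consequences follow for the tracking problem with an upper bound on the control. For targets outside a meagre subset of $L^2$, every local minimizer other than the bound satisfies the classical Karush--Kuhn--Tucker system, with no constraint qualification. If moreover the bound is not exceptional, a gradient projection method with Armijo steps, started outside a $\sigma$-compact set, accumulates only at solutions of this system.
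\end{abstract}

\maketitle

\section{Introduction}

When the nonlinearity in a state equation is not differentiable, the control-to-state operator $S$ is in general only Lipschitz continuous, and the usual adjoint calculus breaks down. Regularization leads to optimality systems with Clarke's generalized gradient \cite{Tiba,CCMW}. The sharper system of strong stationarity is normally derived for controls that act on the whole domain \cite{Mignot,HMW,CCMW}. With control bounds, one also imposes a constraint qualification on the unknown minimizer \cite{Wachsmuth,Betz,DHPV,NS}. These arguments do not cover problems in which the control acts on the boundary alone.

All these conditions are designed for the controls at which $S$ is not differentiable, so it is natural to ask how many such controls there are. For a general Lipschitz map between separable Hilbert spaces, G\^ateaux differentiability holds on a dense set \cite{Mignot}, and indeed outside a null set in the sense of Aronszajn \cite{Ar76}. For $d(t)=\max(0,t)$ and distributed controls, $S$ is G\^ateaux differentiable exactly when the state vanishes only on a null set \cite{CCMW}. Nhu \cite{Nhu} characterized the differentiability of the reduced objective for that equation, and Christof \cite{Christof} obtained differentiability results for nonlinearities with cusps.

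Our starting point is the work of Nhu and Son \cite{NS} on distributed and boundary controls for a nonlinearity with one kink. By the strong maximum principle, the states along a monotone ray of controls have disjoint level sets at the kink. Such a ray therefore contains at most countably many points of nondifferentiability \cite[Lem.~3.7]{NS}. Nhu and Son use this to construct two elements of the Bouligand generalized differential; see \cite{RU} for a related construction for the obstacle problem.

In this paper we show that, once the distributed control is fixed, countability holds in the \emph{entire} infinite-dimensional space of boundary controls. This is true for every nondecreasing Lipschitz function $d(t)$, even one whose derivative is nowhere continuous. It is also true for $x$-dependent nonlinearities with countably many measurable kinks, such as monotone ReLU networks. The reduced objective can then have isolated, or even dense, singular points, but it has no curves or hypersurfaces of kinks. We prove a converse in the plane. Under a mild condition on $d$ we compute the whole Bouligand generalized differential, as was done in \cite{CCMW} for distributed controls. Finally, a countable set can be avoided one point at a time. This gives classical optimality conditions for generic targets and a convergence result for a classical gradient method with generic starting points.

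The approach replaces the maximum principle in the counting argument of \cite{NS} by unique continuation from sets of positive measure \cite{dFG}, which needs no ordering of the controls. Where the gradient of the state is nonzero, the roughness of $d$ is harmless by the continuity theorem of Marcus and Mizel \cite{MM}. Where the gradient vanishes, the equation prescribes the value of $d(x,y)$, and the counting argument applies. Using unique continuation to differentiate $y\mapsto y^+$ or $|y|$ at one nontrivial solution of a homogeneous equation is a familiar idea; cf.\ \cite{Solimini,FPZ}. Here it is applied to all pairs of solutions, for an arbitrary source.

Section~\ref{sec:main} contains the setting and the main results. Section~\ref{sec:S} develops the required properties of $S$, and Section~\ref{sec:proofs} proves the theorems. An appendix proves the form of the Marcus--Mizel theorem that we need.

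\section{Setting, assumptions, notation, and main results}\label{sec:main}

Let $\Omega\subset\R^N$, $N\ge2$, be a bounded, connected Lipschitz domain with boundary $\Gamma$. The state equation is
\begin{equation}\label{eq:state}
-\Delta y+d(x,y)=u\quad\text{in }\Omega,\qquad \partial_\nu y+by=v\quad\text{on }\Gamma .
\end{equation}
For a fixed $u\in L^2(\Omega)$ we write $y_v$ for its solution and consider
\begin{equation}\label{eq:P}\tag{P}
\min_{v\in V_{ad}}J(v):=\frac12\|y_v-y_\Omega\|_{L^2(\Omega)}^2+\frac\alpha2\|y_v-y_\Gamma\|_{L^2(\Gamma)}^2+\frac\kappa2\|v\|_{L^2(\Gamma)}^2,
\end{equation}
where $V_{ad}:=\{v\in L^2(\Gamma)\mid v\le v_b\text{ a.e.}\}$. This is the problem of \cite{NS} with the distributed control frozen and a more general $d$. The following assumptions hold unless stated otherwise.

\begin{enumerate}[label=(A\arabic*)]
\item $\alpha\ge0$, $\kappa>0$, $y_\Omega\in L^2(\Omega)$, and $y_\Gamma\in L^2(\Gamma)$. Either $v_b\in L^2(\Gamma)$ or $v_b=\infty$. The function $b\in L^\infty(\Gamma)$ satisfies $b\ge b_0>0$.
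\item $d$ is a Carath\'eodory function with $d(\cdot,0)\in L^\infty(\Omega)$. It is nondecreasing and Lipschitz in $t$, uniformly in $x$.
\item $d(x,t)=c(x)g(t)+e(x,t)$ with $c\in L^\infty(\Omega)$ and $g:\R\to\R$ Lipschitz. There are measurable functions $t_j:\Omega\to[-\infty,\infty]$, $j\in\mathbb N$, such that, for a.a.\ $x$, the function $e(x,\cdot)$ is strictly differentiable outside $\{t_j(x)\mid j\in\mathbb N\}$.
\end{enumerate}
If $N=2$, the Lipschitz conditions are required only on bounded intervals of $t$. A map $F$ is \emph{strictly differentiable} at $w$ if there is a bounded linear map $F'(w)$ with
\[
\|F(w_1)-F(w_2)-F'(w)(w_1-w_2)\|=o(\|w_1-w_2\|)\quad\text{as }w_1,w_2\to w.
\]

Assumption (A3) is no restriction when $d$ is independent of $x$: take $c=1$, $g=d$, $e=0$. It holds with $g=0$ when $d$ is a ReLU network in $(x,t)$. It also holds when $d(x,\cdot)$ is convex: let $t_j(x)$ be the point where the slope passes the $j$th rational number.

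\medskip\noindent\emph{Notation.}
The Lebesgue measure of $A$ is $|A|$, and $(\cdot,\cdot)_\Omega$, $(\cdot,\cdot)_\Gamma$ are the $L^2$ products. Put $Y:=H^1(\Omega)\cap C(\overline\Omega)$ if $N=2$ and $Y:=H^1(\Omega)$ if $N\ge3$. Fix $r>2$ with $H^1(\Omega)\hookrightarrow L^r(\Omega)$, and let $q<2$ be its conjugate exponent. Equation \eqref{eq:state} has a unique solution $S(u,v)\in Y$ for all $(u,v)\in L^2(\Omega)\times L^2(\Gamma)$; see \cite[Sec.~4.2]{Troltzsch}. We set $S_u:=S(u,\cdot)$. For $0\le a\in L^\infty(\Omega)$, let $G_a(f,h)\in Y$ be the solution $z$ of
\[
-\Delta z+az=f\quad\text{in }\Omega,\qquad\partial_\nu z+bz=h\quad\text{on }\Gamma.
\]
The set $\A_L:=\{a\in L^\infty(\Omega)\mid 0\le a\le L\}$ carries the weak$^*$ topology, in which it is compact and metrizable. Finite sets count as countable.

\begin{definition}
A control $v\in L^2(\Gamma)$ is \emph{regular} if $a_v(x):=\partial_td(x,y_v(x))$ exists for a.a.\ $x$ and $S:L^2(\Omega)\times L^2(\Gamma)\to Y$ is strictly differentiable at $(u,v)$ with $S'(u,v)=G_{a_v}$. Otherwise $v$ is \emph{exceptional}. The set of exceptional controls is denoted by $\Ex(u)$.
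\end{definition}

By strict differentiability, $v\mapsto S'(u,v)$ is continuous in the operator norm on the set of regular controls. Our principal result is the following.

\begin{theorem}[Countability]\label{thm:count}
For every $u\in L^2(\Omega)$, the set $\Ex(u)$ is countable. If $d$ is independent of $x$ and strictly increasing and $u$ is constant, then $\Ex(u)$ has at most one element.
\end{theorem}

Assumption (A3) cannot be omitted; see Proposition~\ref{prop:general}. The conclusion cannot be improved either, even for the nonlinearities of \cite{NS}.

\begin{theorem}[Converse]\label{thm:sharp}
Let $N=2$. Let $d=d(t)$ be of class $C^1$ on $(-\infty,\bar t\,]$ and on $[\,\bar t,\infty)$, with different one-sided derivatives at $\bar t$. For a bounded set $\mathcal C\subset L^2(\Gamma)$, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $\mathcal C$ is countable;
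\item for some $u\in L^2(\Omega)$, the set of points at which $S_u$ is not G\^ateaux differentiable equals $\mathcal C$.
\end{enumerate}
\end{theorem}

In particular, the exceptional controls can be dense in a ball.

The \emph{Bouligand generalized differential} $\partial_BS_u(v)$ consists of all limits, in the strong operator topology, of G\^ateaux derivatives $S_u'(v_k)$ with $v_k\to v$; cf.\ \cite{CCMW,NS}. We compute it under the following condition, which holds if $d(x,\cdot)$ is piecewise $C^1$ or convex.
\begin{enumerate}[label=(R)]
\item For a.a.\ $x$ and all $t$, the derivative $\partial_td(x,t')$ has limits $d'_\pm(x,t)$ as $t'\to t^\pm$ through points of differentiability.
\end{enumerate}

\begin{theorem}[Bouligand generalized differential]\label{thm:boul}
Assume \textup{(R)}. Let $v\in L^2(\Gamma)$ and $a_\pm:=d'_\pm(\cdot,y_v)$. Then
\[
\partial_BS_u(v)=\{G_a(0,\cdot)\mid a\in L^\infty(\Omega),\ \min(a_-,a_+)\le a\le\max(a_-,a_+)\}.
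\]
Moreover, let $\Sigma\subset\Gamma$ be nonempty and relatively open. For every such $a$ there are regular controls $v_k\to v$, equal to $v$ outside $\Sigma$, such that $S'(u,v_k)\to G_a$ in the operator norm.
\end{theorem}

Thus the outer estimate in \cite[Prop.~3.10]{NS} is attained by varying the control on an arbitrarily small part of the boundary.

We turn to \eqref{eq:P}. For $v\in V_{ad}$ and $0\le a\in L^\infty(\Omega)$, consider the system
\begin{equation}\label{eq:KKT}
\left\{\begin{aligned}
-\Delta p+ap&=y_v-y_\Omega&&\text{in }\Omega,\\
\partial_\nu p+bp&=\alpha(y_v-y_\Gamma)&&\text{on }\Gamma,\\
v&=\min(v_b,-p/\kappa)&&\text{on }\Gamma.
\end{aligned}\right.
\end{equation}
Let $p_{v,a}$ be the solution of the first two equations. At a regular control, $J$ is strictly differentiable with gradient $p_{v,a_v}|_\Gamma+\kappa v$. We call $v$ a \emph{KKT point} if it is regular and satisfies \eqref{eq:KKT} with $a=a_v$. For regular $v\in V_{ad}$, this is equivalent to the primal condition $J'(v)(v'-v)\ge0$ for all $v'\in V_{ad}$.

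\begin{theorem}[Classical optimality conditions]\label{thm:kkt}
Fix all data except $y_\Omega$. There is a meagre set $\mathcal T\subset L^2(\Omega)$ such that, for $y_\Omega\notin\mathcal T$, every local minimizer $\bar v\ne v_b$ of \eqref{eq:P} is a KKT point. There is also a direction $f_0\in L^2(\Omega)\setminus\{0\}$ such that every line parallel to $f_0$ meets $\mathcal T$ in a countable set.
\end{theorem}

For regular $v\in V_{ad}$, put $s(v):=\min(v_b,-p_{v,a_v}/\kappa)-v$. Fix $\gamma\in(0,1)$. The gradient projection method is $v_{k+1}:=v_k+\tau_ks(v_k)$, where $\tau_k$ is the largest $\tau\in\{\frac12,\frac14,\dots\}$ with
\begin{equation}\label{eq:armijo}
J(v_k+\tau s(v_k))\le J(v_k)+\gamma\tau J'(v_k)s(v_k).
\end{equation}
For general nonsmooth functions, gradient methods with line search can converge to nonstationary points \cite{Wolfe}.

\begin{theorem}[Gradient projection]\label{thm:grad}
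There is a $\sigma$-compact set $\mathcal V\subset L^2(\Gamma)$, depending on the data, such that the following holds for every $v_0\in V_{ad}\setminus\mathcal V$.
\begin{enumerate}[label=(\alph*)]
\item The iterates are well defined and regular, and $\{v_k\}$ is relatively compact.
\item Every regular accumulation point is a KKT point. Every exceptional accumulation point $v$ satisfies \eqref{eq:KKT} for some $a$ with $G_a(0,\cdot)\in\partial_BS_u(v)$.
\item If $y_\Omega\notin\mathcal T$ and $v_b\notin\Ex(u)$, then all accumulation points are KKT points and $s(v_k)\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Compact subsets of $V_{ad}$ have empty relative interior, so $\mathcal V\cap V_{ad}$ is meagre in $V_{ad}$. Genericity in Theorems~\ref{thm:kkt} and \ref{thm:grad} refers to the $L^2$ topology, and we make no such claim within spaces of smooth functions. In the setting of Theorem~\ref{thm:sharp}, it is elementary that $\Ex(u)=\emptyset$ if $u\ne d(\bar t)$ a.e., because $u=d(\bar t)$ a.e.\ on $\{y_v=\bar t\}$; see \cite{NS}. Our results need no condition on $u$.
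\end{remark}

\section{The control-to-state operator and its derivatives}\label{sec:S}

\subsection{Secant coefficients}
For two states $y=S(w)$ and $y'=S(w')$, let
\[
a[y,y']:=\frac{d(\cdot,y)-d(\cdot,y')}{y-y'}\quad\text{on }\{y\ne y'\},\qquad a[y,y']:=0\quad\text{elsewhere}.
\]
Subtracting the state equations gives
\begin{equation}\label{eq:secant}
y-y'=G_{a[y,y']}(w-w').
\end{equation}

\begin{lemma}\label{lem:G}
The operators $G_a:L^2(\Omega)\times L^2(\Gamma)\to Y$ are compact, order preserving, and bounded independently of $a\ge0$. The map $a\mapsto G_a$ is continuous from $\A_L$ to the operator norm topology.
\end{lemma}

\begin{proof}
The $H^1$ bound follows from coercivity. The weak maximum principle gives order preservation and $|G_a(f,h)|\le G_0(|f|,|h|)$. The operator $G_0$ is compact with values in $Y$; for $N=2$ see \cite[Thm.~3.1]{Casas}. Since $z=G_a(f,h)$ satisfies $z=G_0(f-az,h)$, the first assertion follows.

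Let $a_k\to a$ in $\A_L$, let $(f_k,h_k)$ be bounded, and put $z_k:=G_{a_k}(f_k,h_k)$. Then
\[
z_k-G_a(f_k,h_k)=G_a((a-a_k)z_k,0).
\]
The set $\{z_k\}$ is relatively compact in $L^2(\Omega)$, so $(a-a_k)z_k\rightharpoonup0$ in $L^2(\Omega)$. By compactness of $G_a$, the right-hand side tends to zero in $Y$.
\end{proof}

By \eqref{eq:secant}, $S$ is globally Lipschitz. For $N=2$, bounded sets of controls therefore have uniformly bounded states. So, in every dimension, the secant coefficients of a bounded set of controls lie in a single set $\A_L$.

\begin{lemma}\label{lem:crit}
Let $w\in L^2(\Omega)\times L^2(\Gamma)$ and $0\le a\in L^\infty(\Omega)$. Suppose that, for all $w_k,w_k'\to w$, the states $y_k=S(w_k)$ and $y_k'=S(w_k')$ satisfy
\begin{equation}\label{eq:crit}
\1_{\{y_k\ne y_k'\}}\,(a[y_k,y_k']-a)\to0\quad\text{in measure}.
\end{equation}
Then $S$ is strictly differentiable at $w$ and $S'(w)=G_a$. If \eqref{eq:crit} is known only for $w_k'=w$, then $S$ is Fr\'echet differentiable at $w$.
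\end{lemma}

\begin{proof}
Let $\delta_k$ be the function in \eqref{eq:crit}. It is uniformly bounded, so it tends to zero in $L^m(\Omega)$, where $1/m+1/r=1/2$. We have
\[
y_k-y_k'-G_a(w_k-w_k')=-G_a(\delta_k(y_k-y_k'),0).
\]
The $Y$-norm of the right-hand side is at most $C\|\delta_k\|_{L^m}\|y_k-y_k'\|_{L^r}$, which is $o(\|w_k-w_k'\|)$.
\end{proof}

\subsection{Unique continuation and coincidence sets}
We use the following known result.
\begin{enumerate}[label=(UC)]
\item \emph{Let $O\subset\R^N$ be open and connected, $a\in L^\infty(O)$, and let $z\in H^1_{loc}(O)$ be a weak solution of $-\Delta z+az=0$. If $|\{z=0\}|>0$, then $z=0$.}
\end{enumerate}
Such a solution has a zero of infinite order by \cite{dFG}, and hence vanishes by strong unique continuation \cite{Ar57}.

\begin{lemma}\label{lem:disjoint}
If $h\ne0$, then $G_a(0,h)\ne0$ a.e.\ in $\Omega$. If $v\ne v'$, then $y_v\ne y_{v'}$ a.e.\ in $\Omega$. For every measurable $\psi:\Omega\to[-\infty,\infty]$,
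\begin{equation}\label{eq:sum}
\sum_{v\in L^2(\Gamma)}|\{y_v=\psi\}|\le|\Omega|.
\end{equation}
In particular, only countably many terms are nonzero.
\end{lemma}

\begin{proof}
If $G_a(0,h)$ vanishes on a set of positive measure, it vanishes identically by (UC), and the weak formulation gives $h=0$. The second assertion follows from \eqref{eq:secant}. Hence any two sets in \eqref{eq:sum} meet in a null set, and every finite partial sum is at most $|\Omega|$.
\end{proof}

\begin{remark}
This count has a stable version. Let $d$ be $L$-Lipschitz in $t$ on $\R$, let $W\subset L^2(\Gamma)$ be a finite-dimensional subspace, and let $\varepsilon>0$. There is $K$, independent of $u$, $\psi$, and $\rho>0$, such that
\[
\{v\in W\mid |\{|y_v-\psi|\le\rho\}|\ge\varepsilon\}
\]
is covered by at most $2|\Omega|/\varepsilon$ balls of radius $K\rho$.

To see this, let $\omega(t)$ be the supremum of $|\{|G_a(0,h)|\le t\}|$ over $a\in\A_L$ and unit vectors $h\in W$. By compactness and Lemmas~\ref{lem:G} and \ref{lem:disjoint}, $\omega(t)\to0$ as $t\to0$. Put $n:=\lfloor2|\Omega|/\varepsilon\rfloor+1$ and choose $K$ with $n\omega(2/K)\le\varepsilon$. If the set contained $n$ points at mutual distances at least $K\rho$, then \eqref{eq:secant} and Bonferroni's inequality would give $|\Omega|\ge n\varepsilon-\frac12n^2\omega(2/K)>|\Omega|$.
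\end{remark}

The next lemma uses the left and right derivatives introduced in \cite{NS}.

\begin{lemma}\label{lem:kink}
Assume \textup{(R)} and put $a_\pm:=d'_\pm(\cdot,y_v)$. The following are equivalent: $v$ is regular; $S_u$ is G\^ateaux differentiable at $v$; $a_-=a_+$ a.e.
\end{lemma}

\begin{proof}
If $a_-=a_+$ a.e., then $d(x,\cdot)$ is strictly differentiable at $y_v(x)$ for a.a.\ $x$. Lemma~\ref{lem:crit} shows that $v$ is regular. Regularity implies G\^ateaux differentiability.

For the remaining implication, Lemmas~\ref{lem:G} and \ref{lem:disjoint} give $y_{v-\tau}<y_v<y_{v+\tau}$ a.e.\ for constants $\tau>0$. Hence $a[y_{v\pm\tau},y_v]\to a_\pm$ in measure as $\tau\to0$, and
\[
(y_{v\pm\tau}-y_v)/(\pm\tau)\to G_{a_\pm}(0,1).
\]
If $S_u$ is G\^ateaux differentiable at $v$, both limits equal the same function $z$. Then $(a_+-a_-)z=0$, and $z\ne0$ a.e.\ by Lemma~\ref{lem:disjoint}.
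\end{proof}

\subsection{Prescribing the sign of a variation}
We combine Runge approximation \cite{Lax} with a fixed point argument of the kind used for semilinear approximate controllability in \cite{FPZ}.

\begin{lemma}\label{lem:sign}
Let $\Sigma\subset\Gamma$ be nonempty and relatively open. Let $D$ be a finite union of open balls with pairwise disjoint closures contained in $\Omega$, and let $\sigma:D\to\{-1,1\}$ be constant on each ball. For $v\in L^2(\Gamma)$ and $0<\varepsilon<|D|$, there are arbitrarily small $h\in L^2(\Gamma)$, vanishing outside $\Sigma$, such that
\begin{equation}\label{eq:sign}
|\{x\in D\mid\sigma(y_{v+h}-y_v)\le0\}|<\varepsilon.
\end{equation}
\end{lemma}

\begin{proof}
Let $\A_L$ contain the secant coefficients for the unit ball around $v$. The functional $\Theta(z):=\int_D(1-\sigma z)^+dx$ is convex and continuous on $L^2(D)$. We extend elements of $L^2(\Sigma)$ and $L^2(D)$ by zero.

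\emph{Step 1: For each $a\in\A_L$ there is $h_a\in L^2(\Sigma)$ with $\Theta(G_a(0,h_a))<\varepsilon$.}
Solve $-\Delta\varphi+a\varphi=0$ on slightly larger, still disjoint balls, with boundary values $\sigma$. By the strong maximum principle we may scale $\varphi$ so that $\sigma\varphi\ge1$ on $D$. Then $\Theta(\varphi)=0$, and it suffices to approximate $\varphi$ in $L^2(D)$.

Let $f\in L^2(D)$ be orthogonal to $G_a(0,h)$ for all $h\in L^2(\Sigma)$, and put $p:=G_a(f,0)$. Since $(p,h)_\Gamma=(f,G_a(0,h))_\Omega$, we have $p=0$ on $\Sigma$. In view of the Robin condition, the extension of $p$ by zero solves the homogeneous equation near a point of $\Sigma$. The set $\Omega\setminus\overline D$ is connected, so $p=0$ there by (UC). Consequently,
\[
\int_Df\varphi\,dx=\int_D(\nabla p\cdot\nabla\varphi+ap\varphi)\,dx=0,
\]
which proves the approximation property.

\emph{Step 2: A continuous choice.}
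By Lemma~\ref{lem:G}, the sets $\{a'\mid\Theta(G_{a'}(0,h_a))<\varepsilon\}$ form an open cover of $\A_L$. Combine finitely many $h_a$ by a subordinate partition of unity. Since $\Theta$ is convex, this gives a bounded continuous map $H:\A_L\to L^2(\Sigma)$ with $\Theta(G_a(0,H(a)))<\varepsilon$ for all $a$. As $\Theta(0)=|D|>\varepsilon$, the map $H$ never vanishes.

\emph{Step 3: The fixed point.}
For small $\tau>0$, the map $a\mapsto a[y_{v+\tau H(a)},y_v]$ sends $\A_L$ into itself. The two states differ a.e.\ by Lemma~\ref{lem:disjoint}, so the map is continuous by dominated convergence. The Schauder--Tychonoff theorem gives a fixed point $a$. For $h:=\tau H(a)$, equation \eqref{eq:secant} yields $\Theta((y_{v+h}-y_v)/\tau)<\varepsilon$, and \eqref{eq:sign} follows.
\end{proof}

\subsection{Nonlinearities without the structure (A3)}

\begin{proposition}\label{prop:general}
Assume only \textup{(A1)} and \textup{(A2)}.
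\begin{enumerate}[label=(\alph*)]
\item If $v:[0,1]\to L^2(\Gamma)$ is Lipschitz with $\dot v\ne0$ a.e., then $S$ is Fr\'echet differentiable at $(u,v(\lambda))$ for a.a.\ $\lambda$.
\item There are $d$ and $u$ such that $S_u$ fails to be G\^ateaux differentiable at uncountably many points.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Ad (a).} The curve $y(\lambda):=y_{v(\lambda)}$ is Lipschitz in $H^1(\Omega)$. By \eqref{eq:secant} and Lemma~\ref{lem:G}, for a.a.\ $\lambda$ we have $\dot y(\lambda)=G_a(0,\dot v(\lambda))$ for some $a\in\A_L$. Hence $\dot y\ne0$ a.e.\ in $(0,1)\times\Omega$.

Choose a representative of $y$ that is absolutely continuous in $\lambda$. The derivative of an absolutely continuous function vanishes a.e.\ on the preimage of a null set \cite{SV}. Apply this to the null set where $d(x,\cdot)$ is not differentiable. By Fubini's theorem, for a.a.\ $\lambda$ the derivative $\partial_td(x,y(\lambda,x))$ exists for a.a.\ $x$. The last assertion of Lemma~\ref{lem:crit} now applies.

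\emph{Ad (b).} Let $E$ be the middle-third Cantor set and $\varphi(x):=\exp(x_1)$. Take $u=0$ and
\[
d(x,t):=t+\tfrac12\varphi(x)\dist(t/\varphi(x),E).
\]
With $h:=\partial_\nu\varphi+b\varphi\neq0$, we have $y_{\lambda h}=\lambda\varphi$ for $\lambda\in E$. Suppose that $S_u$ is G\^ateaux differentiable at such a point $\lambda h$. Since $E$ has no isolated points, $z_\tau:=(y_{(\lambda+\tau)h}-y_{\lambda h})/\tau$ tends to $\varphi$ in $H^1(\Omega)$. The equation for $z_\tau$ gives
\[
-\Delta z_\tau+z_\tau+\tfrac12\varphi\,\dist(\lambda+\tau,E)/\tau\to0\quad\text{in }L^2(\Omega).
\]
Thus $\dist(\lambda+\tau,E)=o(\tau)$. This is false along the midpoints of the construction intervals of $E$ that contain $\lambda$.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{The exceptional set and the Bouligand generalized differential}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
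Define measurable functions with values in $[-\infty,\infty]$ by
\[
\psi_-(x):=\inf\{t\mid d(x,t)\ge u(x)\},\qquad\psi_+(x):=\sup\{t\mid d(x,t)\le u(x)\}.
\]
Let $\Ex_0$ be the set of $v$ such that $|\{y_v=\psi\}|>0$ for some $\psi\in\{\psi_-,\psi_+,t_1,t_2,\dots\}$. It is countable by Lemma~\ref{lem:disjoint}. We show that every $v\notin\Ex_0$ is regular.

Put $y:=y_v$ and $Z:=\{\nabla y=0\}$. Let $y_k,y_k'$ be the states of controls $w_k,w_k'\to(u,v)$. Both sequences converge to $y$ in $Y$. By Lemma~\ref{lem:crit}, it suffices to show that $a_v$ exists a.e.\ and that \eqref{eq:crit} holds with $a=a_v$.

\emph{Step 1: The set $Z$.}
Interior regularity gives $y\in H^2_{loc}(\Omega)$. The gradient of a Sobolev function vanishes a.e.\ on each of its level sets, so $D^2y=0$ a.e.\ on $Z$. The state equation then gives $d(x,y(x))=u(x)$, and hence $\psi_-\le y\le\psi_+$, a.e.\ on $Z$. Since $v\notin\Ex_0$, both inequalities are strict a.e. Thus, for a.a.\ $x\in Z$, the function $d(x,\cdot)$ is constant near $y(x)$. So $a_v=0$ and \eqref{eq:crit} holds on $Z$.

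\emph{Step 2: The set $\Omega\setminus Z$.}
Since $v\notin\Ex_0$, the function $e(x,\cdot)$ is strictly differentiable at $y(x)$ for a.a.\ $x$. Its secants therefore converge to $\partial_te(\cdot,y)$ in the sense of \eqref{eq:crit}.

Take an open interval that contains the values of all the states involved and on which $g$ is Lipschitz. Let $\phi$ equal $g'$ at the points of this interval where $g'$ exists, and zero elsewhere. By \eqref{eq:chain}, $g$ is differentiable at $y(x)$ for a.a.\ $x\notin Z$. Hence $a_v=c\phi(y)+\partial_te(\cdot,y)$ exists a.e.\ on $\Omega\setminus Z$. Where $y_k\ne y_k'$, we have
\[
\frac{g(y_k)-g(y_k')}{y_k-y_k'}=\int_0^1\phi\big(y_k'+\theta(y_k-y_k')\big)\,d\theta.
\]
For each $\theta$, the integrand converges to $\phi(y)$ in $L^1(\Omega\setminus Z)$ by Lemma~\ref{lem:MM}. By dominated convergence, so does the integral. This proves \eqref{eq:crit}, and hence $\Ex(u)\subset\Ex_0$.

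For the last assertion, take $e=0$ and $t_j\equiv\infty$. Then $\psi_-=\psi_+$ is a constant $t_0$. If $t_0$ is infinite, $\Ex_0$ is empty. Otherwise $t_0$ is the state of the control $bt_0$, and $\Ex_0=\{bt_0\}$ by Lemma~\ref{lem:disjoint}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Theorem~\ref{thm:count} shows that (b) implies (a). Conversely, let $\mathcal C=\{v_1,v_2,\dots\}$; if $\mathcal C$ is finite, the induction below terminates. By Lemma~\ref{lem:kink}, we must find $u$ such that $|\{S(u,v)=\bar t\}|>0$ exactly for $v\in\mathcal C$. We flatten the states one at a time. Each change of the source disturbs the earlier states, and a contraction argument restores them.

\emph{Step 1: Preparation.}
Fix distinct points $P,Q\in\Omega$ and $\varphi\in C_c^\infty(\Omega)$ with $\varphi(P)=1=-\varphi(Q)$. The function $M\varphi$ is the state of $(-M\Delta\varphi+d(M\varphi),0)$. Take $M$ large and approximate this source in $L^2(\Omega)$. Since $S$ is globally Lipschitz and $\mathcal C$ is bounded, we obtain a nonconstant polynomial $u_0$ with
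\[
S(u_0,v_j)(P)\ge\bar t+2,\qquad S(u_0,v_j)(Q)\le\bar t-2\qquad\text{for all }j.
\]
Choose $R\ge2+\|S(u_0,v_j)\|_\infty$ for all $j$, and put $\tilde d(t):=d(\max(-R,\min(t,R)))$.

For $\Phi\in L^2(\Omega)$, define $\zeta_j(\Phi):=z-\bar t$, where $z$ solves
\[
-\Delta z+\tilde d(z+\Phi)=u_0\quad\text{in }\Omega,\qquad\partial_\nu z+bz=v_j\quad\text{on }\Gamma.
\]
The function $\zeta_j(\Phi)$ has a bounded Laplacian, so it is of class $C^1$ in $\Omega$. The difference $\xi:=\zeta_j(\Phi)-\zeta_j(\Phi')$ equals $G_a(-a(\Phi-\Phi'),0)$ for a secant coefficient $a$ of $\tilde d$. Hence
\begin{equation}\label{eq:zeta}
\|\xi\|_\infty+\|\nabla\xi\|_{L^2}+\|\Delta\xi\|_{L^2}\le C_0\|\Phi-\Phi'\|_{L^2},
\end{equation}
with $C_0$ independent of $j$.

Give $X:=H^2_0(\Omega)$ the norm $\|\Delta\Phi\|_{L^2}$. Choose $\delta>0$ such that $\|\Phi\|_X\le\delta$ implies $\|\Phi\|_\infty\le1$ and $C_0\|\Phi\|_{L^2}\le1$. For such $\Phi$ the truncation is inactive, and
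\begin{equation}\label{eq:shift}
S(u_0-\Delta\Phi,v_j)=\bar t+\zeta_j(\Phi)+\Phi,\qquad\zeta_j(\Phi)(Q)<0<\zeta_j(\Phi)(P).
\end{equation}

\emph{Step 2: Cutoff functions.}
There is a continuous function on $[1,2]$ that has a finite approximate derivative almost nowhere \cite{Jarnik}. It agrees with no $C^1$ function on a set of positive measure. Integrate it twice and add a polynomial. This gives $\chi\in C^2(\R)$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$, such that $\chi''$ agrees with no $C^1$ function on a subset of $(1,2)$ of positive measure.

Put $\eta^n(x):=\chi(-n^{-1}\log|x|)$. This function equals one near the origin, and its derivatives are supported in the annulus $e^{-2n}\le|x|\le e^{-n}$. For a linear function $\ell$, we have $|\Delta(\eta^n\ell)|\le C|\nabla\ell|/(n|x|)$ on this annulus and $\Delta(\eta^n\ell)=0$ elsewhere. Therefore
\begin{equation}\label{eq:log}
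\|\Delta(\eta^n\ell)\|_{L^2(\R^2)}\le C|\nabla\ell|\,n^{-1/2}.
\end{equation}

\emph{Step 3: Induction.}
We choose pairwise disjoint closed discs $D_j\subset\Omega\setminus\{P,Q\}$ with centres $x_j$ and radii $\rho_j$, and cutoffs $\eta_j:=\eta^{n_j}((\cdot-x_j)/\rho_j)$. We require $|D_j|\le2^{-j}(2C_0\|\chi\|_\infty)^{-2}$. By \eqref{eq:zeta}, the map
\[
T_k\Phi:=-\sum_{j\le k}\eta_j\zeta_j(\Phi)
\]
is then a contraction on $L^2(\Omega)$ with constant $\frac12$. Its fixed point $\Phi_k$ lies in $X$, and $\Phi_0=0$. We claim that the choices can be made so that
\begin{equation}\label{eq:incr}
\|\Phi_k-\Phi_{k-1}\|_X\le2^{-k}\delta.
\end{equation}

Suppose this has been done up to $k-1$, and put $\zeta:=\zeta_k(\Phi_{k-1})$. The set $\Omega\setminus\bigcup_{j<k}D_j$ is connected. By \eqref{eq:shift}, it contains a zero $x_k\notin\{P,Q\}$ of $\zeta$. Let $\ell(x):=\nabla\zeta(x_k)\cdot x$. Use \eqref{eq:log} to fix $n_k$ with $\|\Delta(\eta^{n_k}\ell)\|_{L^2}<2^{-k-1}\delta$.

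Now let $\rho:=\rho_k$ tend to zero. The functions $\zeta(x_k+\rho\,\cdot)/\rho$ converge to $\ell$ in $C^1$ on the closed unit disc, and their Laplacians tend to zero uniformly. Scaling in dimension two gives
\[
\|\eta_k\zeta\|_X\to\|\Delta(\eta^{n_k}\ell)\|_{L^2},\qquad\|\eta_k\zeta\|_{L^2}=O(\rho^2).
\]
Since $T_k\Phi_{k-1}-\Phi_{k-1}=-\eta_k\zeta$, the contraction property yields $\|\Phi_k-\Phi_{k-1}\|_{L^2}=O(\rho^2)$. Moreover,
\[
\Phi_k-\Phi_{k-1}=-\eta_k\zeta-\sum_{j\le k}\eta_j\big(\zeta_j(\Phi_k)-\zeta_j(\Phi_{k-1})\big).
\]
By \eqref{eq:zeta}, the $X$-norm of the sum is at most
\[
C_0\sum_{j\le k}\big(\|\eta_j\|_\infty+2\|\nabla\eta_j\|_\infty+\|\Delta\eta_j\|_{L^2}\big)\|\Phi_k-\Phi_{k-1}\|_{L^2}=O(\rho^{-1})\,O(\rho^2).
\]
So \eqref{eq:incr} holds for small $\rho_k$.

\emph{Step 4: The limit.}
By \eqref{eq:incr}, $\Phi_k\to\Phi$ in $X$ with $\|\Phi\|_X\le\delta$. Put $u:=u_0-\Delta\Phi$ and $\zeta_j:=\zeta_j(\Phi)$. Then $\Phi=-\eta_j\zeta_j$ on $D_j$, and \eqref{eq:shift} gives
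\begin{equation}\label{eq:flat}
y_{v_j}=\bar t+(1-\eta_j)\zeta_j\quad\text{on }D_j.
\end{equation}
Hence $y_{v_j}=\bar t$ near $x_j$.

It remains to show that $F:=\{y_v=\bar t\}$ is null for $v\notin\mathcal C$. We have $u=d(\bar t)$ a.e.\ on $F$, whereas $u=u_0\ne d(\bar t)$ a.e.\ outside the supports of the $\eta_j$. Also, $F\cap\{y_{v_j}=\bar t\}$ is null by Lemma~\ref{lem:disjoint}. By \eqref{eq:flat}, it suffices to consider the part $F_j$ of $F$ that lies in the annulus of $\eta_j$ and in $\{\zeta_j\ne0\}$. On $F_j$,
\[
\eta_j=1-(y_{v_j}-y_v)/\zeta_j.
\]
The Laplacians of $y_{v_j}-y_v$ and of $\zeta_j$ belong to $H^1(\Omega)$. So the right-hand side lies in $H^3_{loc}(\{\zeta_j\ne0\})$, and $\Delta\eta_j$ agrees a.e.\ on $F_j$ with an $H^1_{loc}$ function.

Locally, such a function agrees with a $C^1$ function outside a set of arbitrarily small measure \cite[Sec.~6.6]{EG}. But
\[
\Delta\eta^n(x)=n^{-2}|x|^{-2}\chi''(-n^{-1}\log|x|).
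\]
If $|F_j|>0$, Fubini's theorem in polar coordinates would show that $\chi''$ agrees with a $C^1$ function on a subset of $(1,2)$ of positive measure. This contradicts Step~2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boul}]
Let $\mathcal I$ be the set of $a$ between $\min(a_-,a_+)$ and $\max(a_-,a_+)$. Suppose that $v_k\to v$ are points of G\^ateaux differentiability. They are regular by Lemma~\ref{lem:kink}. Along a subsequence, $y_{v_k}\to y_v$ a.e.\ and $a_{v_k}\to a$ in $\A_L$. By (R), for a.a.\ $x$ every accumulation point of $a_{v_k}(x)$ is $a_-(x)$ or $a_+(x)$. Hence $a\in\mathcal I$, and Lemma~\ref{lem:G} gives the inclusion ``$\subset$''.

For the converse, let $\mathcal B$ be the set of weak$^*$ limits of $a_{v_k}$, where $v_k\to v$ are regular and equal to $v$ outside $\Sigma$. By a diagonal argument, $\mathcal B$ is closed in $\A_L$. By Lemma~\ref{lem:G}, we only need $\mathcal I\subset\mathcal B$. The functions $a^A:=a_+\1_A+a_-\1_{\Omega\setminus A}$, with $A$ measurable, are weak$^*$ dense in $\mathcal I$. So it suffices to show that $a^A\in\mathcal B$.

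Let $\varepsilon>0$ be small. The Lebesgue density theorem and the Vitali covering theorem give $D$ and $\sigma$ as in Lemma~\ref{lem:sign} with
\[
|\Omega\setminus D|+|\{x\in D\mid\sigma\ne\1_A-\1_{\Omega\setminus A}\}|<\varepsilon.
\]
Take $h_k\to0$ in $L^2(\Sigma)$ satisfying \eqref{eq:sign}. This condition is open in $h$ and $\Ex(u)$ is countable, so we may assume that $v_k:=v+h_k$ is regular. By (R),
\[
a_{v_k}-a_+\1_{\{y_{v_k}>y_v\}}-a_-\1_{\{y_{v_k}<y_v\}}\to0\quad\text{in }L^1(\Omega).
\]
Thus $\limsup_k\|a_{v_k}-a^A\|_{L^1}\le2L\varepsilon$. Since $\varepsilon$ is arbitrary, $a^A\in\mathcal B$.
\end{proof}

\subsection{Optimality conditions and the gradient projection method}
Theorems~\ref{thm:kkt} and \ref{thm:grad} use the following fact: a prescribed control different from $v_b$ is stationary for only few targets.

\begin{lemma}\label{lem:target}
Fix all data except $y_\Omega$, and let $v\in V_{ad}\setminus\{v_b\}$. There are a meagre linear subspace $\mathcal L_v\subset L^2(\Omega)$ and a coset $\mathcal T_v$ of $\mathcal L_v$ with the following property. If $v$ is a local minimizer of \eqref{eq:P}, or satisfies \eqref{eq:KKT} for some $0\le a\in L^\infty(\Omega)$, then $y_\Omega\in\mathcal T_v$.
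\end{lemma}

\begin{proof}
Choose $\delta>0$ such that $I:=\{v\le v_b-\delta\}$ has positive surface measure. For $h\in L^\infty(I)$, extended by zero, put $z_h:=G_0(0,h)$. These harmonic functions form an infinite-dimensional space. Define
\[
\mathcal L_v:=\bigcup_{n\in\mathbb N}\{f\in L^2(\Omega)\mid|(f,z_h)_\Omega|\le n\|z_h\|_{L^q(\Omega)}\text{ for all }h\in L^\infty(I)\}.
\]
The sets in this union are closed, convex, and symmetric. If one had an interior point, then $\|z_h\|_{L^2}\le C\|z_h\|_{L^q}$ for all $h$. However, an $L^2$-orthonormal sequence of harmonic functions tends to zero locally uniformly, and hence in $L^q(\Omega)$, because $q<2$. So $\mathcal L_v$ is meagre.

Next put
\[
\Lambda(h):=(y_v-y_\Omega,z_h)_\Omega+\alpha(y_v-y_\Gamma,z_h)_\Gamma+\kappa(v,h)_\Gamma.
\]
Testing the equations for $p_{v,a}$ and $z_h$ against each other gives
\begin{equation}\label{eq:Lambda}
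\Lambda(h)=(p_{v,a}+\kappa v,h)_\Gamma+(ap_{v,a},z_h)_\Omega.
\end{equation}
The last term is bounded in modulus by $C\|z_h\|_{L^q}$, uniformly for $a\in\A_L$. We claim that in both cases of the lemma
\begin{equation}\label{eq:bound}
|\Lambda(h)|\le C\|z_h\|_{L^q}\quad\text{for all }h\in L^\infty(I).
\end{equation}

If \eqref{eq:KKT} holds, then $p_{v,a}+\kappa v=0$ on $I$, and \eqref{eq:bound} follows. If $v$ is a local minimizer, then $v+\tau h\in V_{ad}$ for small $\tau>0$. With $a_\tau:=a[y_{v+\tau h},y_v]$, equation \eqref{eq:secant} gives
\[
0\le J(v+\tau h)-J(v)=\tau(p_{v,a_\tau}+\kappa v,h)_\Gamma+O(\tau^2).
\]
By \eqref{eq:Lambda}, $\Lambda(h)\ge-C\|z_h\|_{L^q}$. Replacing $h$ by $-h$ proves \eqref{eq:bound}.

Any two targets that satisfy \eqref{eq:bound}, with possibly different constants, differ by an element of $\mathcal L_v$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kkt}]
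The set $\Ex':=(\Ex(u)\cap V_{ad})\setminus\{v_b\}$ is countable and does not depend on $y_\Omega$. Hence $\mathcal T:=\bigcup_{v\in\Ex'}\mathcal T_v$ is meagre. For $y_\Omega\notin\mathcal T$, Lemma~\ref{lem:target} shows that every local minimizer $\bar v\ne v_b$ is regular. It satisfies $J'(\bar v)(v-\bar v)\ge0$ on $V_{ad}$, so it is a KKT point.

By Baire's theorem, there is $f_0\ne0$ outside all $\mathcal L_v$, $v\in\Ex'$. A line parallel to $f_0$ meets each $\mathcal T_v$ at most once.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grad}]
\emph{Ad (a).} Let $\mathcal K_n$ be the closed convex hull of $0$ and all points $v+s(v)$ with $v\in V_{ad}$ regular and $J(v)\le n$. The corresponding adjoint states are bounded in $H^1(\Omega)$. The trace operator is compact and the projection onto $V_{ad}$ is continuous. So $\mathcal K_n$ is compact in $L^2(\Gamma)$ by Mazur's theorem. By Theorem~\ref{thm:count}, the set
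\[
\mathcal V:=\bigcup_{n\in\mathbb N}\ \bigcup_{v\in\Ex(u)}\big\{\theta^{-1}(v-(1-\theta)w)\mid w\in\mathcal K_n,\ \tfrac1n\le\theta\le1\big\}
\]
is $\sigma$-compact. Let $v_0\in V_{ad}\setminus\mathcal V$ and $n\ge J(v_0)$. Since the sets $\mathcal K_n$ increase with $n$,
\begin{equation}\label{eq:cone}
\theta v_0+(1-\theta)w\text{ is regular for all }\theta\in(0,1],\ w\in\mathcal K_n.
\end{equation}

At a regular $v\in V_{ad}$, the projection inequality gives $J'(v)s(v)\le-\kappa\|s(v)\|^2$. So the Armijo step exists and does not increase $J$. By induction and \eqref{eq:cone}, all iterates are regular and satisfy
\begin{equation}\label{eq:iter}
v_k\in\theta_kv_0+(1-\theta_k)\mathcal K_n,\qquad\theta_k:=\prod_{i<k}(1-\tau_i)>0.
\end{equation}
In particular, $\{v_k\}$ is relatively compact.

\emph{Ad (b).} Summing \eqref{eq:armijo} gives
\begin{equation}\label{eq:summable}
\sum_k\tau_k\|s(v_k)\|^2<\infty,
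\end{equation}
and hence $v_{k+1}-v_k\to0$. Let $v$ be an accumulation point.

Suppose first that $v$ is regular. Along a subsequence, $v_k\to v$ and $s(v_k)\to s(v)$. If $s(v)\ne0$, then $\tau_k\to0$ along this subsequence, so the step $2\tau_k$ violates \eqref{eq:armijo} for large $k$. Divide that inequality by $2\tau_k$ and use the strict differentiability of $J$ at $v$. This gives $J'(v)s(v)\ge\gamma J'(v)s(v)$, which contradicts $J'(v)s(v)<0$. So $v$ is a KKT point.

Suppose now that $v$ is exceptional. We find regular admissible controls $v^j\to v$ with $s(v^j)\to0$. The set of accumulation points is compact and connected, because $\{v_k\}$ is relatively compact and $v_{k+1}-v_k\to0$. There are two cases.
\begin{itemize}
\item If this set has more than one point, each neighbourhood of $v$ contains uncountably many of its points. By Theorem~\ref{thm:count}, some of them are regular, and at these $s$ vanishes.
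\item Otherwise $v_k\to v$. By \eqref{eq:cone} and \eqref{eq:iter}, this forces $\theta_k\to0$, so $\sum_k\tau_k=\infty$. Then \eqref{eq:summable} gives $\liminf_k\|s(v_k)\|=0$.
\end{itemize}
In either case, pass to a subsequence with $a_{v^j}\to a$ in $\A_L$. By Lemma~\ref{lem:G}, $G_a(0,\cdot)\in\partial_BS_u(v)$, and the adjoint states converge to $p_{v,a}$. Thus \eqref{eq:KKT} holds.

\emph{Ad (c).} An exceptional accumulation point would differ from $v_b$ and satisfy \eqref{eq:KKT}. By Lemma~\ref{lem:target}, this contradicts $y_\Omega\notin\mathcal T$. So all accumulation points are KKT points. Relative compactness and the continuity of $s$ on the regular controls give $s(v_k)\to0$.
\end{proof}

\section{Conclusions}
For a fixed source and a monotone Lipschitz nonlinearity with the structure (A3), the boundary control-to-state operator is strictly differentiable outside a countable set. This set is determined by the state equation alone. In the plane, already for one kink, it can be any bounded countable set. Generalized derivatives are therefore needed only at countably many controls. Under (R), all of them are generated by variations on a small part of the boundary. For generic targets, the exceptional controls other than the bound are not local minimizers. Without (A3), the set where Fr\'echet differentiability fails can be uncountable, though it is negligible along every Lipschitz curve. We do not know how large its Hausdorff dimension can be in a finite-dimensional space of controls.

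\appendix
\section{Composition with a bounded Borel function}
We use the standard chain rule; see \cite{SV,MM}. If $y\in H^1(\Omega)$, $E\subset\R$ is a null set, and $\Phi$ is a primitive of a bounded Borel function $\phi$, then
\begin{equation}\label{eq:chain}
\nabla y=0\ \text{ a.e.\ on }y^{-1}(E),\qquad\nabla\Phi(y)=\phi(y)\nabla y\ \text{ a.e.\ in }\Omega.
\end{equation}

\begin{lemma}[cf.\ \cite{MM}]\label{lem:MM}
Let $\phi:\R\to\R$ be bounded and Borel, and let $y_k\to y$ in $H^1(\Omega)$. Then $\phi(y_k)\to\phi(y)$ in $L^1(\{\nabla y\ne0\})$.
\end{lemma}

\begin{proof}
Let $\Phi_1$ and $\Phi_2$ be primitives of $\phi$ and $\phi^2$. The functions $\Phi_i(y_k)$ are bounded in $H^1(\Omega)$ and converge to $\Phi_i(y)$ in $L^2(\Omega)$, hence weakly in $H^1(\Omega)$. So $\phi(y_k)\nabla y_k\rightharpoonup\phi(y)\nabla y$ in $L^2$, and
\[
\|\phi(y_k)\nabla y_k\|_{L^2}^2=(\nabla\Phi_2(y_k),\nabla y_k)_\Omega\to(\nabla\Phi_2(y),\nabla y)_\Omega=\|\phi(y)\nabla y\|_{L^2}^2.
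\]
The convergence is therefore strong, and $(\phi(y_k)-\phi(y))\nabla y\to0$ in $L^2$. This gives convergence in measure on $\{\nabla y\ne0\}$. Since $\phi$ is bounded, the claim follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ar57} N.~Aronszajn, \emph{A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order}, J. Math. Pures Appl. \textbf{36} (1957).
\bibitem{Ar76} N.~Aronszajn, \emph{Differentiability of Lipschitzian mappings between Banach spaces}, Studia Math. \textbf{57} (1976).
\bibitem{Betz} L.~Betz, \emph{Strong stationarity for a highly nonsmooth optimization problem with control constraints}, Math. Control Relat. Fields \textbf{13} (2023).
\bibitem{Casas} E.~Casas, \emph{Boundary control of semilinear elliptic equations with pointwise state constraints}, SIAM J. Control Optim. \textbf{31} (1993).
\bibitem{Christof} C.~Christof, \emph{Optimal control of semilinear elliptic partial differential equations with non-Lipschitzian nonlinearities}, arXiv:2406.03110.
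\bibitem{CCMW} C.~Christof, C.~Clason, C.~Meyer, and S.~Walther, \emph{Optimal control of a non-smooth semilinear elliptic equation}, Math. Control Relat. Fields \textbf{8} (2018).
\bibitem{dFG} D.~G. de~Figueiredo and J.-P. Gossez, \emph{Strict monotonicity of eigenvalues and unique continuation}, Comm. Partial Differential Equations \textbf{17} (1992).
\bibitem{DHPV} G.~Dong, M.~Hinterm\"uller, K.~Papafitsoros, and K.~V\"olkner, \emph{First-order conditions for the optimal control of learning-informed nonsmooth PDEs}, arXiv:2206.00297.
\bibitem{EG} L.~C. Evans and R.~F. Gariepy, \emph{Measure Theory and Fine Properties of Functions}, CRC Press, 1992.
\bibitem{FPZ} C.~Fabre, J.-P. Puel, and E.~Zuazua, \emph{Approximate controllability of the semilinear heat equation}, Proc. Roy. Soc. Edinburgh Sect. A \textbf{125} (1995).
\bibitem{HMW} R.~Herzog, C.~Meyer, and G.~Wachsmuth, \emph{B- and strong stationarity for optimal control of static plasticity with hardening}, SIAM J. Optim. \textbf{23} (2013).
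\bibitem{Jarnik} V.~Jarn\'{\i}k, \emph{Sur les nombres d\'eriv\'es approximatifs}, Fund. Math. \textbf{22} (1934).
\bibitem{Lax} P.~D. Lax, \emph{A stability theorem for solutions of abstract differential equations, and its application to the study of the local behavior of solutions of elliptic equations}, Comm. Pure Appl. Math. \textbf{9} (1956).
\bibitem{MM} M.~Marcus and V.~J. Mizel, \emph{Every superposition operator mapping one Sobolev space into another is continuous}, J. Funct. Anal. \textbf{33} (1979).
\bibitem{Mignot} F.~Mignot, \emph{Contr\^ole dans les in\'equations variationelles elliptiques}, J. Funct. Anal. \textbf{22} (1976).
\bibitem{Nhu} V.~H. Nhu, \emph{On the no-gap second-order optimality conditions for a non-smooth semilinear elliptic optimal control}, arXiv:2009.12124.
\bibitem{NS} V.~H. Nhu and N.~H. Son, \emph{Optimality conditions in terms of Bouligand generalized differentials for a nonsmooth semilinear elliptic optimal control problem with distributed and boundary control pointwise constraints}, arXiv:2311.15669.
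\bibitem{RU} A.-T. Rauls and S.~Ulbrich, \emph{Computation of a Bouligand generalized derivative for the solution operator of the obstacle problem}, SIAM J. Control Optim. \textbf{57} (2019).
\bibitem{SV} J.~Serrin and D.~E. Varberg, \emph{A general chain rule for derivatives and the change of variables formula for the Lebesgue integral}, Amer. Math. Monthly \textbf{76} (1969).
\bibitem{Solimini} S.~Solimini, \emph{Some remarks on the number of solutions of some nonlinear elliptic problems}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire \textbf{2} (1985).
\bibitem{Tiba} D.~Tiba, \emph{Optimal Control of Nonsmooth Distributed Parameter Systems}, Springer, 1990.
\bibitem{Troltzsch} F.~Tr\"oltzsch, \emph{Optimal Control of Partial Differential Equations}, American Mathematical Society, 2010.
\bibitem{Wachsmuth} G.~Wachsmuth, \emph{Strong stationarity for optimal control of the obstacle problem with control constraints}, SIAM J. Optim. \textbf{24} (2014).
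\bibitem{Wolfe} P.~Wolfe, \emph{A method of conjugate subgradients for minimizing nondifferentiable functions}, Math. Programming Stud. \textbf{3} (1975).
\end{thebibliography}

\end{document}
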